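# On the Limits of Estimating Eigenvector Errors in Covariance Matrices with Many Spikes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $L$ be the squared sine of the angle between a sample covariance eigenvector and its population counterpart. We determine how accurately $L$ can be estimated from the $n$ observations that produced it. We assume i.i.d. subgaussian standardized principal components, polynomial dimension, and a separated eigenvalue above the phase transition. The remaining spectrum is arbitrary, up to a trace condition and a lower bound on its contribution to the fluctuations.

An explicit function of the sample eigenvalues then estimates $L$ with an asymptotically normal error whose variance does not depend on the law of the entries. For Gaussian entries, no estimator does better in the local minimax sense, constant included, and we compute the exact gain from knowing the population spectrum. For smooth non-Gaussian entries the rate remains optimal, provided the dimension is $O(n)$ and the eigenvalue is comparable to the largest one. Finally, Diaconu's two CLTs for $L$, known for $o(\sqrt n)$ spikes, hold for the leading eigenvector exactly when the number of spikes is $o(n^{2/3})$.

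## 1. Introduction

Principal component analysis replaces the eigenvectors $u_1,\dots,u_N$ of a covariance matrix by the eigenvectors $p_1,\dots,p_N$ of a sample covariance matrix formed from $n$ observations. The error in the $\nu$th direction is
$$L=1-\langle p_\nu,u_\nu\rangle^2 .$$
It is random and unobserved. One may ask for its distribution in terms of the population eigenvalues, or for an estimate of its realized value from the data. Confidence regions for $u_\nu$ rest on the second question.

In Johnstone's spiked model [11], Paul [16] found the limit of $L$, and Shi [18] found its fluctuations, which involve the fourth moment of the entries. Bao, Ding, Wang and Wang [3] obtained joint laws of eigenvalues and eigenvectors and derived plug-in tests from them. These works concern finitely many spikes over a white bulk. For general bulks, consistent estimators of the angle come from Mestre [14] and from Dey and Lee [7].

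Another line of work allows general spectra but requires $L\to0$. For Gaussian data of effective rank $o(n)$, Koltchinskii and Lounici gave conditions for a CLT for $L$ around its mean [12], and built a pivot from three independent samples [13]. Bootstrap approximations are due to Naumov, Spokoiny and Ulyanov [15] and to Jirak and Wahl [10]. Gurdogan and Shkolnik [9] study limits on recovering the alignment in the high-dimensional low-sample size regime.

Diaconu [8] considered $N\asymp n$ and a growing number $M$ of spikes. For a separated spike of order $n/\sqrt M$ and $M=o(\sqrt n)$, her Theorem 5(c)(ii) is a CLT for $L$ at scale $\sqrt M/n$. Her Theorem 6 shows that its centering can be computed from the sample eigenvalues. This raises two questions: how many spikes can be accommodated, and can another use of the data locate $L$ more precisely?

We answer both. Those centerings work up to $M=o(n^{2/3})$ and, for the leading eigenvector, no further. A different centering works even for proportionally many spikes and inconsistent eigenvectors, under assumptions B1–B4 below. Our main result is that, for Gaussian data, its precision cannot be improved. We know of no earlier lower bound with a sharp constant for this problem in the proportional regime, even with one spike.

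### 1.1 Model and Error Representation

Let $l_1\ge\dots\ge l_N>0$, and fix an index $\nu$. For $k\ne\nu$ put
$$a_k=\frac{l_k}{l_\nu-l_k},\qquad c_k=a_k(1+a_k)=\frac{l_kl_\nu}{(l_\nu-l_k)^2}.$$
A bar denotes $\frac1n\sum_{k\ne\nu}$, so that $\overline{ac}=\frac1n\sum_{k\neq\nu}a_kc_k$. Everything may depend on $n$ except the constants $K,\epsilon_0>0$ in the following assumptions.

**B1.** The data matrix is $X=U\,\mathrm{diag}(l_k)^{1/2}Z\in\mathbb R^{N\times n}$, where $U=[u_1\cdots u_N]$ is orthogonal and $N\le n^K$. The entries of $Z$ are i.i.d. with mean zero, variance one and subgaussian norm at most $K$.

**B2.** $|l_k/l_\nu-1|\ge\epsilon_0$ for all $k\ne\nu$.

**B3.** $\overline{|a|}\le K$ and $\overline{a^2}\le1-\epsilon_0$.

**B4.** $v:=\sum_{k\ne\nu}c_k^2\ge n^{\epsilon_0}$.

The inequality $\overline{a^2}<1$ is the usual condition for a spike to lie above the phase transition [2]. The first half of B3 follows from B2 when $N=O(n)$. For the divergent spikes of [8], both averages in B3 tend to zero.

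Assumption B4 excludes the chi-squared limits that arise from boundedly many very large spikes. It holds if $n^{c}$ eigenvalues are comparable to $l_\nu$, for some $c>0$. It also holds if order $n$ eigenvalues equal one and $1<l_\nu\le n^{1/2-c}$.

Set
$$d=1-\overline{a^2},\qquad \psi=1+\overline a=d+\overline c,\qquad b=\overline{ac},\qquad \beta=\frac b{d\psi}.$$
Then $\epsilon_0\le d\le\psi\le1+K$, and the $a_k$ are bounded. Also $\nu-1\le(1-\epsilon_0)n$, because $|a_k|>1$ for $k<\nu$.

Let $\hat l_1\ge\hat l_2\ge\cdots$ be the eigenvalues of $S=XX^T/n$, continued by zeros, and put $\lambda=\hat l_\nu/l_\nu$. The following objects are defined after dividing $S$ and every $l_k$ by $l_\nu$. Unless stated otherwise, the proofs use these units, in which $l_\nu=1$.

Let $z_k\in\mathbb R^n$ be the rows of $Z$, let $z=z_\nu$, and let $Z_0$ be $Z$ without row $\nu$. Put
$$\Lambda_0=\mathrm{diag}(l_k)_{k\ne\nu},\qquad A=\mathrm{diag}(a_k)_{k\ne\nu},\qquad Y=n^{-1/2}\Lambda_0^{1/2}Z_0,$$
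$$G=Y^TY,\qquad S_0=YY^T,\qquad R(x)=(x-G)^{-1},\qquad\Gamma(x)=(x-S_0)^{-1},$$
$$\mu_j(x)=\tfrac1n\operatorname{tr}R(x)^j,\qquad Q_j(x)=\tfrac1nz^TR(x)^jz .$$
Thus $S_0$ is the minor of $U^TSU$ without index $\nu$. The corresponding off-diagonal column is $s=Yz/\sqrt n$.

Suppose $\lambda>0$ is not an eigenvalue of $S_0$, and let $q_k=\langle p_\nu,u_k\rangle/\langle p_\nu,u_\nu\rangle$ for $k\neq\nu$. As in [16], the eigenvector equation reads
$$q=\Gamma(\lambda)s,\qquad s^Tq=\lambda-u_\nu^TSu_\nu .\tag{1.1}$$
Since $\Gamma Y=YR$, it follows that
$$Q_1(\lambda)=1,\qquad \rho:=1-L=\frac1{1+\|q\|^2}=\frac{Q_1(\lambda)}{\lambda Q_2(\lambda)} .\tag{1.2}$$

## 2. Discussion of Results

We begin with the estimator against which the lower bounds are measured. With sums over $1\le k\le n$, $k\ne\nu$, define
$$w_k=\frac{\hat l_\nu}{\hat l_\nu-\hat l_k},\qquad \hat L=1-\frac{\sum w_k}{\sum w_k^2},\qquad \hat\sigma^2=\frac{2\sum w_k^2\big((1-\hat L)w_k-1\big)^2}{\big(\sum w_k^2\big)^2}.$$
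These are well defined with probability tending to one, and may be set arbitrarily otherwise. The statistic $\hat L$ is essentially the estimator of [7, 14]. Two variances will appear:
$$\sigma^2=\frac2{n\psi^2}\Big(\overline{c^2}+\frac{2b^2}d\Big),\qquad \sigma_0^2=\frac2{n\psi^2}\Big(\overline{c^2}+\frac{b^2}d\Big).$$
Since $b^2\le\overline{a^2}\cdot\overline{c^2}$, both are of order $v/n^2$.

**Theorem 1.** *Under B1–B4,*
$$\frac{L-\hat L}{\sigma}\Rightarrow N(0,1),\qquad \frac{\hat\sigma}{\sigma}\xrightarrow{p}1 .$$

Writing $\Phi$ for the standard normal distribution function, the cap
$$\{u:\ \|u\|=1,\ 1-\langle p_\nu,u\rangle^2\le\hat L+x\hat\sigma\}$$
therefore contains $u_\nu$ with probability tending to $\Phi(x)$. Computing it requires no sample splitting, no estimate of the number of spikes, and no estimate of the fourth moment.

### 2.1 Lower Bounds

An estimator below is any measurable function of $X$. It may be designed with knowledge of $l_1,\dots,l_N$ and of the law of the entries. Write $\mathbb P_{U,\vartheta}$ for the model in which $l_\nu$ is replaced by $l_\nu e^\vartheta$, and $\mathbb P_U=\mathbb P_{U,0}$.

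**Theorem 2.** *Suppose B1–B4 hold and the entries are Gaussian. Let $T$ be any sequence of estimators, and let $x>0$.*

*(a) If $h_n\to0$ and $\sqrt n\,h_n\to\infty$, then*
$$\limsup_{n\to\infty}\ \inf_{U,\ |\vartheta|\le h_n}\mathbb P_{U,\vartheta}\big(|T-L|\le x\sigma\big)\le2\Phi(x)-1 .$$

*(b) When the population spectrum is known exactly,*
$$\limsup_{n\to\infty}\ \inf_U\ \mathbb P_U\big(|T-L|\le x\sigma_0\big)\le2\Phi(x)-1 .$$
*Moreover, $T_0=\hat L+\beta(\lambda-\psi)$ satisfies $(L-T_0)/\sigma_0\Rightarrow N(0,1)$.*

Theorem 1 holds along every admissible sequence of parameters, so $\hat L$ attains the bound in (a). Knowing all population eigenvalues other than $l_\nu$ is thus asymptotically of no help. Knowing $l_\nu$ as well reduces the variance by the factor
$$\frac{\sigma^2}{\sigma_0^2}=1+\frac{b^2}{b^2+d\,\overline{c^2}}\le1+\overline{a^2}.$$
The factor tends to one for the divergent spikes of [8]. For one spike over a white bulk it equals $1+\overline{a^2}$, which approaches two at the phase transition.

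The rate cannot be improved for other smooth laws either.

**Theorem 3.** *Suppose B1–B4 hold, $N\le Kn$ and $l_1\le Kl_\nu$. Let the entries have a positive $C^1$ density $f$. Put $\eta(y)=-f'(y)/f(y)-y$, and assume $\int(1+y^2)\eta(y)^2f(y)\,dy\le\Delta$ for a constant $\Delta$. Then for all estimators $T$ and all $x>0$,*
$$\limsup_{n\to\infty}\ \inf_U\ \mathbb P_U\big(|T-L|\le x\sigma_0\big)\le2\Phi(x)-1+C(K,\epsilon_0)\,x\sqrt\Delta .$$

The right side vanishes as $x\to0$, so no estimator has error $o_p(\sigma)$ uniformly in $U$. We do not determine the optimal constant for a given non-Gaussian law.

One could also try to replace $p_\nu$ by another estimator of the direction. For Gaussian data the gain is at most of order $1/n$, which is negligible compared with $\sigma$ under B4.

**Proposition 1.** *Suppose B1–B3 hold, the entries are Gaussian, and $U$ is Haar distributed. Every estimator $\hat u$ with values in the unit sphere satisfies*
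$$\mathbb E\big(\langle\hat u,u_\nu\rangle^2-\langle p_\nu,u_\nu\rangle^2\big)_+\le C(K,\epsilon_0)/n .$$

### 2.2 The Range of the First-Order Centerings

Apart from B1, B2 and the restriction on the growth of $M$, the setting of [8, Theorem 5(c)(ii)] is
$$\begin{gathered}l_k=1\ \text{ for } k>M,\qquad \nu\le M=o(n),\qquad N\asymp n,\\ \frac{l_\nu\sqrt M}n\to c_*\in(0,\infty),\qquad \frac1M\sum_{k\le M,\,k\ne\nu}c_k^2\to\sigma_*>0 .\end{gathered}\tag{D}$$
Let
$$W=l_\nu L-\frac{l_\nu}n\sum_{k\le M,\,k\ne\nu}c_k-\frac Nn,$$
and let $\hat W$ be the same expression with sample eigenvalues in place of population ones. It is shown in [8] that both converge in law to $N(0,2c_*^2\sigma_*)$ when $M\to\infty$ and $M=o(\sqrt n)$. The next theorem settles the remaining range for the leading eigenvector.

**Theorem 4.** *Suppose B1, B2 and (D) hold, and $M\ge n^{\epsilon_0}$.*

*(a) If $M=o(n^{2/3})$, then $W$ and $\hat W$ converge in law to $N(0,2c_*^2\sigma_*)$.*

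*(b) If $\nu=1$, either convergence implies $M=o(n^{2/3})$. If $\nu=1$ and $M/n^{2/3}\to\infty$, both statistics tend to $-\infty$ in probability.*

For example, take $l_1=n/\sqrt M$, $l_2=\dots=l_M=l_1/2$ and $M^{3/2}/n\to\tau$. The proof gives $W\Rightarrow N(-2\tau,8)$ and $\hat W\Rightarrow N(-6\tau,8)$. Theorem 1 continues to apply, so the threshold $n^{2/3}$ belongs to these particular centerings.

## 3. Core Ideas Behind the Proofs

By (1.2), $1-L$ is a ratio of two quadratic forms in $z$. Up to a small error, $1-\hat L$ is the ratio of their traces. The difference is therefore governed by a traceless quadratic form. Its diagonal entries are nearly equal, hence nearly zero, and this removes the fourth moment from Theorem 1.

For the lower bounds, we draw $U$ from Haar measure and show that the normalized error remains normal after conditioning on all of $X$. Keeping $X$ fixed, we rotate $u_\nu$ towards the other eigenvectors and integrate by parts. A suitable choice of velocities produces a divergence equal exactly to $nL-\operatorname{tr}A\Gamma(\lambda)$. The trace is close to a function of the data, so we obtain Stein's equation for $L$, conditionally on $X$. A second vector field accounts for an unknown $l_\nu$. Integration by parts on the orthogonal group was used by Wahl [21] to bound the risk of estimating eigenspaces.

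Section 4 proves Theorems 1 and 4, and Section 5 proves the lower bounds. Section 6 contains two lemmas on $G$. The appendix states the quoted results.

**Conventions.** Constants $C$ depend only on $K$ and $\epsilon_0$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We use two kinds of error bound:

- $\xi\prec r$, or $\xi=O_\prec(r)$, means that $|\xi|\le n^\varepsilon r$ w.o.p. for every $\varepsilon>0$.
- $\xi=O_*(r)$ means that for every $\varepsilon>0$ there are events $\Omega$ holding w.o.p. such that $\mathbb E|\xi|1_\Omega\le n^\varepsilon r$ for large $n$.

The first implies the second. By B4, an $O_*(1)$ term is negligible compared with $\sqrt v\asymp n\sigma$. All estimates are uniform over the parameters allowed by the assumptions.

## 4. The Statistical CLT and the First-Order Centerings

Define
$$g_k(y)=\frac1{1-l_ky}=\frac{1+a_k}{1-a_k(y-1)},\qquad \Psi(y)=\frac1y+\frac1n\sum_{k\ne\nu}l_kg_k(y).$$
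Then $\Psi(1)=\psi$ and $\Psi'(1)=-d$. On a complex disc $|y-1|\le\delta_0$ of fixed small radius,
$$|g_k|\le C,\qquad |l_kg_k|+|g_k'|+|g_k''|\le C|a_k|,\qquad|\Psi'+d|\le d/2 .\tag{4.1}$$
Thus $\Psi$ is bi-Lipschitz there, and it has an analytic inverse $m$ on a fixed neighborhood of $\psi$. Put $m_j=(-1)^{j-1}m^{(j-1)}/(j-1)!$. Inverting the series
$$\psi-\Psi(1+y)=dy-(d+b)y^2+(d+2b-\overline{c^2})y^3+\cdots$$
gives, at $x=\psi$,
$$m_1=1,\quad m_2=\frac1d,\quad m_3=\frac{d+b}{d^3},\quad m_4-2m_2m_3+m_2^3=\frac{d\,\overline{c^2}+2b^2}{d^5}.\tag{4.2}$$

By Lemmas 1 and 2, w.o.p. $R$ and $\Gamma$ are bounded and analytic on a fixed disc around $\psi$. On this disc $\mu_j-m_j$ is both $O_\prec(n^{-1/2})$ and $O_*(n^{-1})$.

Cauchy's formula turns pointwise estimates on a circle into uniform estimates, for a function and its derivatives, on a smaller disc. We use this whenever we insert the random point $\lambda$.

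### 4.1 Proof of Theorem 1

*Step 1: location of the eigenvalue.* Since $z$ is independent of $G$, (HW) gives $Q_j-m_j\prec n^{-1/2}$. As $m(\psi)=1$ and $m'(\psi)\le-1$, the equation $Q_1(x)=1$ has a real solution within $O_\prec(n^{-1/2})$ of $\psi$.

This solution is an eigenvalue of $X^TX/n=G+zz^T/n$. By interlacing and Lemma 1, it equals $\lambda$, and all other eigenvalues stay a fixed distance from $\psi$. With (1.2), this gives
$$\lambda-\psi\prec n^{-1/2},\qquad \rho-d/\psi\prec n^{-1/2}.\tag{4.3}$$
Chebyshev's inequality and $\mu_1(\psi)=1+O_*(1/n)$ also give $Q_1(\psi)-1=O_p(n^{-1/2})$. Hence $\lambda-\psi=O_p(n^{-1/2})$. This step does not use B4.

*Step 2: the estimators.* Let $\hat m_j=\frac1n\sum_{k\le n,\,k\ne\nu}(\lambda-\hat l_k)^{-j}$. The function $(\lambda-y)^{-j}$, set to zero on the gap of Lemma 1, has bounded variation. Interlacing therefore gives, w.o.p.,
$$\hat m_j=\mu_j(\lambda)+O(1/n),\qquad\text{hence}\qquad\hat m_j=m_j(\lambda)+O_*(1/n).\tag{4.4}$$
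Define
$$\ell(x)=1-\frac{m_1}{xm_2},\qquad \varsigma^2(x)=\frac2n\cdot\frac{m_1^2m_4-2m_1m_2m_3+m_2^3}{x^2m_2^4}.$$
Substituting $\lambda$ for $x$ and $\hat m_j$ for $m_j$ gives exactly $\hat L$ and $\hat\sigma^2$. Therefore
$$\hat L=\ell(\lambda)+O_*(1/n),\qquad n^2\hat\sigma^2=n^2\varsigma^2(\lambda)+O_*(1).\tag{4.5}$$

By (4.2), $\ell(\psi)=\overline c/\psi$ and $\varsigma(\psi)=\sigma$. Both expressions are scale invariant. So for real $x$ near $\psi$, $\ell(x)$ and $\varsigma(x)$ are the values of $\overline c/\psi$ and $\sigma$ when $l_\nu$ is replaced by $1/m(x)$.

This replacement multiplies each $a_k$ and $c_k$ by $1+O(|x-\psi|)$. In particular it changes $b$ by $O(|x-\psi|)(\overline{c^2})^{1/2}$. Consequently
$$\frac{\ell(x)}{\ell(\psi)}=1+O(|x-\psi|),\qquad\frac{\varsigma(x)}\sigma=1+O(|x-\psi|).\tag{4.6}$$
Together with (4.5) and B4, this proves $\hat\sigma/\sigma\xrightarrow{p}1$.

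*Step 3: the quadratic form.* Let $B(x)=\mu_1R^2-\mu_2R$, which has trace zero for every $x$. By (1.2) and (4.4), w.o.p.
$$n(L-\hat L)=\frac{z^TB(\lambda)z}{\lambda\,\mu_2(\lambda)\,Q_2(\lambda)}+O(1).$$
By (HW), $z^TB(x)z$ and its derivative are $O_\prec(\sqrt n)$. Writing $B=B(\psi)$ and using (4.3), we get
$$n(L-\hat L)=\frac{d^2}\psi\,z^TBz+O_\prec(1).$$

We have $\|B\|\le C$ w.o.p. Lemma 2 and (4.2) give
$$\sum_iB_{ii}^2=O_*(1),\qquad \frac{2d^4}{\psi^2}\operatorname{tr}B^2=n^2\sigma^2+O_*(1).$$
The diagonal part of $z^TBz$ equals $\sum_iB_{ii}(z_{\nu i}^2-1)$, so it is $o_p(\sqrt v)$. The off-diagonal part satisfies (QF) conditionally on $G$. This proves the theorem. ∎

### 4.2 Proof of Theorem 4

We return to the original units. The $c_k$ are bounded, so (D) gives
$$\overline{|a|}=O(M/n),\qquad v\sim\sigma_*M,\qquad l_\nu\overline c\asymp\sqrt M,\qquad l_\nu\sigma\to c_*\sqrt{2\sigma_*}.$$
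Thus B3 and B4 hold after adjusting the constants, and $d,\psi\to1$. By Theorem 1, $\zeta=(L-\hat L)/\sigma\Rightarrow N(0,1)$.

The bulk contributes $N/n+o(1)$ to $l_\nu\overline c$, so $W=l_\nu(L-\overline c)+o(1)$. Also $l_\nu\overline c\,|\lambda-\psi|=O_p(\sqrt{M/n})=o_p(1)$. Equations (4.5) and (4.6) now yield
$$W=l_\nu\sigma\zeta-l_\nu\overline c\cdot\frac{\overline a}\psi+o_p(1).\tag{4.7}$$

For $\hat W$, let $S_B$ be the block of $U^TSU$ with indices above $M$. Then $\|S_B\|=O_p(1)$ by (SV), and $\operatorname{tr}S_B=N+o_p(n)$. Cauchy interlacing gives
$$\hat l_{M+1}\le\|S_B\|,\qquad 0\le\operatorname{tr}S_B-\sum_{k>M}\hat l_k\le M\|S_B\|.$$
The sample version of $c_k$ is $\hat c_k=w_k^2-w_k$. It follows that $\frac{\hat l_\nu}n\sum_{k>M}\hat c_k=N/n+o_p(1)$, and so
$$\hat W=\hat l_\nu\Big(L-\frac1n\sum_{k\ne\nu}\hat c_k\Big)+o_p(1).$$
By (4.4)–(4.6),
$$\frac1n\sum_{k\ne\nu}\hat c_k=\lambda^2\hat m_2\hat L=\frac{\psi\overline c}d+o_p(1/l_\nu).$$
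Therefore
$$\hat W=\lambda\Big(l_\nu\sigma\zeta-l_\nu\overline c\cdot\frac{2\overline a+(\overline a)^2+\overline{a^2}}{d\psi}\Big)+o_p(1),\qquad\lambda\xrightarrow{p}1 .\tag{4.8}$$

The deterministic shifts in (4.7) and (4.8) are $O(M^{3/2}/n)$, which proves (a). If $\nu=1$, all $a_k$ are positive and comparable to $c_k$, so $\overline a\asymp M/n$. Both shifts are then negative and of exact order $M^{3/2}/n$, which proves (b). ∎

## 5. Lower Bounds

### 5.1 Two Exact Identities

Let the entries be Gaussian and let $U$ be Haar distributed. Let the $\nu$th eigenvalue be $e^\vartheta$. Either $\vartheta=0$, or $\vartheta$ is independent of $(U,Z)$ with density
$$\varpi(\vartheta)=h^{-1}\cos^2\big(\pi\vartheta/(2h)\big),\qquad|\vartheta|\le h,$$
where $h\le n^{-1/2}\log n$. The objects of Section 1.1 are formed with the current value of $\vartheta$.

In the second case the joint density of $(X,U,\vartheta)$ is
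$$\mathsf p\ \propto\ \varpi(\vartheta)\,e^{-n\vartheta/2}\exp\Big(-\frac n2\sum_k\frac{u_k^TSu_k}{l_k}\Big),$$
with $S$ and $l_k$ taken before division by $e^\vartheta$. In the first case we omit the factor $\varpi$.

*Cutoffs.* Let $\mathcal E$ be the event that $\delta\le\hat l_\nu\le1/\delta$ and that $\hat l_\nu$ is at distance at least $\delta$ from the other sample eigenvalues. It depends only on $X$. Let $\chi:[0,1]\to[0,1]$ be smooth, equal to zero on $[0,\delta]$ and to one on $[2\delta,1]$. For a small fixed $\delta$, Step 1 of Section 4.1 shows that w.o.p. $\mathcal E$ holds and $\rho>2\delta$.

On $\mathcal E\cap\{\rho\ge\delta\}$, both $q$ and $\Gamma=\Gamma(\lambda)$ have bounded norm. For $q$ this follows from $\rho^{-1}=1+\|q\|^2$. For $\Gamma$, take $y\perp u_\nu$ and write $(\lambda-S)y=r+\alpha u_\nu$ with $r\perp u_\nu$. Pairing with $p_\nu$ gives $|\alpha|\le\|r\|/\sqrt\rho$. The component of $y$ orthogonal to $p_\nu$ thus has norm at most $C\|r\|$. It also has norm at least $\sqrt\rho\,\|y\|$, so $\|y\|\le C\|r\|$.

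*Rotations.* Fix $X$. For $k\neq\nu$, let $D_k$ differentiate along the rotation with $D_ku_\nu=u_k$ and $D_ku_k=-u_\nu$. Directly from the definitions,
$$D_kq=-e_k-q_kq,\qquad D_k\rho=2\rho q_k,\qquad D_kS_0=-e_ks^T-se_k^T,\qquad D_k\log\mathsf p=\frac{ns_k}{a_k}.$$
Since $\Gamma s=q$,
$$D_k\Gamma=-\Gamma e_kq^T-qe_k^T\Gamma .\tag{5.1}$$
Hence $D_k(\Gamma q)_k=-\Gamma_{kk}/\rho-2q_k(\Gamma q)_k$, and therefore
$$D_k\big(\rho\,(\Gamma q)_k\big)=-\Gamma_{kk}.$$

For a vector field $V=\sum_kv_kD_k+v_0\partial_\vartheta$, put
$$\operatorname{div}V=\frac1{\mathsf p}\Big(\sum_kD_k(v_k\mathsf p)+\partial_\vartheta(v_0\mathsf p)\Big).$$
Haar measure is invariant, and $\varpi$ vanishes at $\pm h$. Integrating by parts for each fixed $X$ gives
$$\mathbb E[VJ+J\operatorname{div}V]=0.\tag{5.2}$$
We apply this to bounded functions $J$ that are $C^1$ in $(U,\vartheta)$ and contain the factor $1_{\mathcal E}\chi(\rho)$. No regularity in $X$ is needed.

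Consider
$$V_1=\sum_{k\neq\nu}a_k\rho\,(\Gamma q)_kD_k,\qquad V_2=\sum_{k\ne\nu}a_kq_kD_k+2\partial_\vartheta .$$
By (1.1), we have $\rho\,s^T\Gamma q=\rho\|q\|^2=L$ and $2\partial_\vartheta\log\mathsf p=n(\lambda-s^Tq-1)+2\varpi'/\varpi$. This gives the exact identities
$$\operatorname{div}V_1=nL-\operatorname{tr}A\Gamma,\qquad V_1L=-2\rho^2\,q^TA\Gamma q,\tag{5.3}$$
$$\operatorname{div}V_2=n(\lambda-\psi)-q^TAq+\frac{2\varpi'}\varpi,\qquad V_2L=-2\rho\,q^TAq .\tag{5.4}$$

### 5.2 Evaluating the Terms

The estimates in this subsection hold for every law allowed by B1. Let
$$H(x)=\frac1n\sum_{k\ne\nu}a_kg_k(m(x))=\frac1n\sum_{k\ne\nu}\frac{c_k}{1-a_k(m(x)-1)}.$$
By Lemma 2, $x\operatorname{tr}A\Gamma(x)=nH(x)+O_*(1)$. By (4.2),
$$H(\psi)=\overline c,\qquad H'(\psi)=-\frac bd,\qquad\frac12H''(\psi)=\frac{\overline{c^2}}{d^2}+\frac{b^2}{d^3}.$$
Near $\psi$, each derivative of $H$ of positive order is $O(\overline{|a|c})=O(\sqrt{v/n})$.

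The functions $H(x)/x$ and $\ell(x)$ agree at $\psi$. Their derivatives there are, respectively,
$$-\frac1\psi\Big(\frac{\overline c}\psi+\frac bd\Big)\qquad\text{and}\qquad-\frac1\psi\Big(\frac{\overline c}\psi+\frac{2b}d\Big).$$
The difference is $\beta$. Taylor's formula, (4.3) and (4.5) give
$$nL-\operatorname{tr}A\Gamma=n(L-\hat L)-n\beta(\lambda-\psi)+O_*(1).\tag{5.5}$$

Next, for $j=0,1$ we have $nq^TA\Gamma^jq=z^TE_j(\lambda)z$, where
$$E_j(x)=Y^T\Gamma(x)A\Gamma(x)^{j+1}Y .$$
The last assertion of Lemma 1 gives, for $i=1,2$,
$$\|(I+\Lambda_0)^{1/2}\Gamma(x)^iY\|\le C\|(I+S_0)^{1/2}\Gamma(x)^iS_0^{1/2}\|\le C .$$
Therefore $\|E_j\|_F\le C\|A(I+\Lambda_0)^{-1}\|_F\le C\sqrt v$ w.o.p.

Moreover $\operatorname{tr}E_j=\operatorname{tr}AS_0\Gamma^{j+2}$. Differentiating $x\Gamma=I+S_0\Gamma$ shows that
$$\operatorname{tr}E_0=-nH'+O_*(1),\qquad\operatorname{tr}E_1=\tfrac n2H''+O_*(1).$$
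By (HW), the quadratic forms differ from these traces by $O_\prec(\sqrt v)$. Replacing $\lambda$ by $\psi$ in $nH'$ and $nH''$ costs another $O_\prec(\sqrt v)$. Using (4.3) for $\rho$ and $v\le Cn$, we conclude that
$$-nV_1L=n^2\sigma_0^2+O_*(\sqrt v),\qquad -nV_2L=\frac{2nb}\psi+O_*(\sqrt v).\tag{5.6}$$

### 5.3 Proof of Theorem 2

*Part (a).* Take $h=\min(h_n,n^{-1/2}\log n)$. The infimum in the theorem is at most the average over $(U,\vartheta)$, so it suffices to bound that average.

Let $V=V_1+\beta V_2$ and $\zeta=(L-\hat L)/\sigma$, with $\beta$ and $\sigma$ now frozen at their values for $\vartheta=0$. Changing $\vartheta$ changes $\beta$ by $O(h)$ and, as in (4.6), changes $\sigma$ by a factor $1+O(h)$. These changes fit within the errors of (5.5) and (5.6). Since $2n\beta b/\psi=n^2(\sigma^2-\sigma_0^2)$, equations (5.3)–(5.6) give
$$\frac{\operatorname{div}V}{n\sigma}=\zeta+\frac{2\beta}{n\sigma}\frac{\varpi'}\varpi+O_*(v^{-1/2}),\qquad\frac{V\zeta}{n\sigma}=-1+O_*(v^{-1/2}).\tag{5.7}$$
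We have $|\beta|\le C\sqrt n\,\sigma$ and $\mathbb E|\varpi'/\varpi|=2/h$. The term containing $\varpi$ thus has $L^1$ norm at most $C/(\sqrt n\,h)\to0$.

Put $t=(T-\hat L)/\sigma$, a function of $X$ alone. Let $\phi:\mathbb R\to[0,1]$ be continuous with compact support. Let $F_t$ be the solution in (St) for the test function $\phi(\cdot-t)$. Apply (5.2) to
$$J=1_{\mathcal E}\,\chi(\rho)\,F_t(\zeta).$$

On the support of the cutoffs, all terms in (5.3) and (5.4) other than $\varpi'/\varpi$ are bounded by a power of $n$. The exceptional events in (5.7), and the term containing $\chi'$, therefore contribute $o(1)$. Since $F_t$, $F_t'$ and $\zeta F_t(\zeta)$ are bounded, we obtain
$$\mathbb E\big[F_t'(\zeta)-\zeta F_t(\zeta)\big]\to0 .$$
Equivalently, with $\xi$ standard normal and independent of $X$,
$$\mathbb E\,\phi(\zeta-t)-\mathbb E\,\phi(\xi-t)\to0 .\tag{5.8}$$

Now $\zeta-t=(L-T)/\sigma$. Choose $\phi$ equal to one on $[-x,x]$ and zero outside $[-x-\varepsilon,x+\varepsilon]$. Among intervals of a given length, the centered one has the largest standard normal measure. Hence $\mathbb E\phi(\xi-t)\le2\Phi(x+\varepsilon)-1$. Letting $\varepsilon\to0$ proves (a).

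*Part (b).* Take $\vartheta=0$, $V=V_1$, $\zeta=(L-T_0)/\sigma_0$ and $t=(T-T_0)/\sigma_0$. By (5.5) and (5.6), equation (5.7) holds with $\sigma_0$ in place of $\sigma$ and without the term containing $\varpi$. The same argument gives (5.8) and the lower bound.

Taking $t=0$ in (5.8) gives the CLT for $T_0$, since the law of $L-T_0$ does not depend on $U$. ∎

### 5.4 Proof of Theorem 3

We repeat the proof of Theorem 2(b). Now $\mathsf p\propto\prod_{k,i}f(z_{ki})$, where $z_k=X^Tu_k/\sqrt{l_k}$. We have $D_kz=\sqrt{l_k}\,z_k$ and $D_kz_k=-z/\sqrt{l_k}$. The only change is thus an additional term in $\operatorname{div}V_1$:
$$\Xi=\rho\sum_{k\ne\nu}a_k(\Gamma q)_k\Big(l_k^{-1/2}\,\eta(z_k)^Tz-l_k^{1/2}\,\eta(z)^Tz_k\Big),$$
where $\eta$ acts entrywise. We claim that
$$\mathbb E\big[1_{\mathcal E}\chi(\rho)|\Xi|\big]\le C\sqrt{\Delta v}+o(1).\tag{5.9}$$
Since $|a_k|l_k^{\pm1/2}\le C$, the variable on the left has a polynomially bounded second moment. We may therefore restrict to events holding w.o.p.

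Integration by parts gives $\int\eta f=\int y\,\eta(y)f(y)\,dy=0$. Expanding the square, for every deterministic matrix $P$,
$$\mathbb E|\eta(z)^TPz|^2\le\Delta\|P\|_F^2 .\tag{5.10}$$
From $(\Gamma q)_k=\sqrt{l_k}\,z_k^TR(\lambda)^2z/n$ we get $\Xi=-\rho\,\Theta'(\lambda)$, where
$$\Theta(y)=\frac1nz^T\eta(Z_0)^TAZ_0R(y)z-\frac1n\eta(z)^TZ_0^TA\Lambda_0Z_0R(y)z .$$
By Cauchy's formula, it suffices to bound $\Theta(y)$ in $L^1$ at fixed $y$ near $\psi$. We may assume that $\|Z_0\|\le C\sqrt n$, by (SV), and that $R$, $\Gamma$ and the resolvents $R^{(k)}$ of Section 6.2 are bounded. These conditions do not involve $z$.

By (5.10), the second term of $\Theta$ has $L^1$ norm at most $C\sqrt\Delta\|A\|_F$. The first term differs from its mean over $z$, in $L^1$, by at most
$$Cn^{-1/2}\,\mathbb E\|A\eta(Z_0)\|_F\le C\sqrt\Delta\|A\|_F .$$
By (6.2), that mean equals
$$\frac1n\sum_{k\ne\nu}a_k\,y\Gamma_{kk}(y)\;\eta(z_k)^TR^{(k)}(y)z_k .$$
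Since $R^{(k)}$ is independent of $z_k$, (5.10) bounds its $L^1$ norm by $C\sqrt{\Delta/n}\sum_k|a_k|$. This is at most $C\sqrt\Delta\|A\|_F$ because $N\le Kn$. Finally $|a_k|=c_k|1-l_k|\le Cc_k$, so $\|A\|_F\le C\sqrt v$. This proves (5.9).

Since $|F_t|\le\int\phi\le2(x+\varepsilon)$ and $n\sigma_0\asymp\sqrt v$, the term $\Xi$ adds at most $C(x+\varepsilon)\sqrt\Delta+o(1)$ to (5.8). Letting $\varepsilon\to0$ finishes the proof. ∎

### 5.5 Proof of Proposition 1

We may assume $N\ge2$. Choose a unit vector $y\perp p_\nu$, depending only on $X$, such that $\hat u\in\mathrm{span}(p_\nu,y)$. Put $r=\langle y,u_\nu\rangle$ and $\tilde y=(\langle y,u_k\rangle)_{k\ne\nu}$. Then $\langle\hat u,u_\nu\rangle^2\le\rho+r^2$, so it suffices to show $\mathbb Er^2\le C/n$.

Orthogonality gives $q^T\tilde y=-r$. Also $D_kr=\tilde y_k$ and $D_k\tilde y=-re_k$. By (5.1), $D_k(\Gamma\tilde y)_k=-q_k(\Gamma\tilde y)_k$. Hence $V_3=\sum_ka_k(\Gamma\tilde y)_kD_k$ satisfies
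$$\operatorname{div}V_3=-nr-q^TA\Gamma\tilde y .$$
On the support of the cutoffs, $q^TA\Gamma\tilde y$, $V_3r$ and $V_3\rho$ are bounded. Applying (5.2) to $J=1_{\mathcal E}\chi(\rho)r$ gives $n\,\mathbb E[1_{\mathcal E}\chi(\rho)r^2]\le C$. The cutoffs equal one w.o.p., so $\mathbb Er^2\le C/n$. ∎

## 6. Auxiliary Lemmas

For bounded population spectra, the separation in Lemma 1 is the phenomenon established by Bai and Silverstein [1]. We include a proof because here the ratios $l_k/l_\nu$ may be unbounded, $N$ may exceed $n$ by a power, and the entry law may vary. The proof follows a moving point, as in the barrier method [4, 19]. Lemma 2 uses standard resolvent arguments.

**Lemma 1.** *Under B1–B3, there is a constant $\delta_1\in(0,\epsilon_0/2)$ such that w.o.p. the following hold.*

1. *Exactly $\nu-1$ eigenvalues of $G$ exceed $\psi+\delta_1$, and the others are below $\psi-\delta_1$.*
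2. *$|\mu_1(\psi)-1|\le n^{-2/5}$.*
3. *$I+\Lambda_0\preceq C(I+S_0)$.*

**Lemma 2.** *Under B1–B3, on a complex disc of fixed radius around $\psi$,*
$$\mu_1-m\prec n^{-1/2},\qquad n(\mu_1-m)=O_*(1),\qquad x\operatorname{tr}A\Gamma-nH=O_*(1).$$
*The same bounds hold for each derivative. Moreover, $\sum_i|(R^j)_{ii}-\mu_j|^2=O_*(1)$ for $j=1,2$.*

### 6.1 Proof of Lemma 1

*Step 1: a bound at one point.* Start with the zero matrix and the point $1$. For each $k\ne\nu$ in turn, add $l_kz_kz_k^T/n$ to the matrix, and then add $a_k/n$ to the point. The process ends at $G$ and $\psi$.

In this proof, $R$ denotes the current resolvent and $\mu_j=\operatorname{tr}R^j/n$. Initially $\mu_j=1$. Stop as soon as one of the conditions
$$|\mu_1-1|\le n^{-2/5},\qquad\mu_2\le2/\epsilon_0,\qquad\mu_4\le K_4\tag{6.1}$$
fails. The constant $K_4$ is chosen below, and the constants $C$ do not depend on it.

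Before stopping, $\|R\|\le(K_4n)^{1/4}$. For the next index $k$, write $a=a_k$ and $Q_j=z_k^TR^jz_k/n$. By (HW),
$$Q_1-\mu_1\prec n^{-1/2},\qquad Q_j-\mu_j\prec n^{(j-4)/4}\quad(2\le j\le5).$$
After the matrix update, the resolvent is
$$\tilde R=R+\frac\theta nRz_kz_k^TR,\qquad\theta=\frac{l_k}{1-l_kQ_1}=\frac a{1-a(Q_1-1)}.$$
W.o.p. $|\theta-a|\le C|a||Q_1-1|$, and the rank-one term has norm at most $C|a|$. Expanding gives
$$\operatorname{tr}(\tilde R-R)=\theta Q_2,\qquad\operatorname{tr}(\tilde R^2-R^2)=2\theta Q_3+\theta^2Q_2^2,$$
$$\operatorname{tr}(\tilde R^4-R^4)=4\theta Q_5+\theta^2(4Q_2Q_4+2Q_3^2)+4\theta^3Q_2^2Q_3+\theta^4Q_2^4 .$$

Moving the point replaces $\tilde R$ by $R^+=\tilde R(I+a\tilde R/n)^{-1}$. We have $\operatorname{tr}\tilde R^2\le Cn$ and $|\operatorname{tr}(\tilde R^{j+1}-R^{j+1})|\le C|a|(1+\|R\|)^j$. Taylor's formula therefore gives, for $j\le4$,
$$\operatorname{tr}(R^+)^j=\operatorname{tr}\tilde R^j-ja\mu_{j+1}+O\big(a^2(1+\|R\|)^j/n\big).$$
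Use $Q_3^2\le Q_2Q_4$, $\|R\|^4\le n\mu_4$ and $(\theta-a)Q_5\prec|a|n^{-3/20}$. W.o.p. the increments satisfy
$$n|\mu_1^+-\mu_1|\le C|a||\mu_1-1|+O_\prec(|a|n^{-1/2}),$$
$$n(\mu_2^+-\mu_2)=a^2\mu_2^2+O_\prec(|a|n^{-1/4}),$$
$$n(\mu_4^+-\mu_4)\le4a(Q_5-\mu_5)+C|a|(Q_4-\mu_4)+C|a|(1+\mu_4).$$
As $N\le n^K$, these hold simultaneously for all steps up to and including the stopping step. We now use $\sum_k|a_k|\le Kn$ to check each condition in (6.1).

- The first inequality and Gronwall's lemma give $\mu_1-1\prec n^{-1/2}$.
- The second relation, with $\mu_2\ge\mu_1^2$, gives $1/\mu_2=1-\frac1n\sum a_k^2+o(1)\ge\epsilon_0-o(1)$. The sum runs over the indices already used.
- In the third inequality, the first two terms are martingale differences. By (HW) and Burkholder's inequality, the maximum of their stopped partial sums, divided by $n$, has $L^r$ norm $O(n^{-1/4})$ for each fixed $r$. It is thus at most one w.o.p., and Gronwall's lemma gives $1+\mu_4\le3e^{CK}$.

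Take $K_4=3e^{CK}$. Then w.o.p. no condition in (6.1) ever fails. This proves assertion 2 and the bound $\|R(\psi)\|\le Cn^{1/4}$.

*Step 2: counting eigenvalues.* A matrix update raises the number of eigenvalues above the current point by zero or one. It multiplies the characteristic polynomial at that point by $1-l_kQ_1$. So the number rises exactly when $l_kQ_1>1$, which by B2 means $l_k>1$. Moving the point crosses no eigenvalue, because $|a|\|\tilde R\|/n<1$. Hence exactly $\nu-1$ eigenvalues of $G$ exceed $\psi$.

*Step 3: a gap of fixed width.* Assumptions B2 and B3 persist, with adjusted constants, when $l_\nu=1$ is replaced by any $\omega$ in a small fixed interval around $1$. The tested point becomes $\Psi(1/\omega)$, whose derivative in $\omega$ lies in $[\epsilon_0/2,1]$.

Apply Step 1 on a grid of mesh $1/n$. Each tested point has an eigenvalue-free neighborhood of radius at least $n^{-1/4}/C$. These neighborhoods cover a fixed interval around $\psi$, which proves assertion 1.

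*Step 4: the matrix inequality.* Steps 1–3 apply to every subfamily of the indices $k\ne\nu$, since B2 and B3 pass to subfamilies. Use subscripts $+$ and $-$ for the indices $k<\nu$ and $k>\nu$. Applied to the second family, assertion 1 gives $\|Y_-\|\le C$.

Since $\nu-1\le(1-\epsilon_0)n$, (SV) gives $Z_+Z_+^T\succeq nI/C$ w.o.p. Thus for every $y$,
$$\|\Lambda_+^{1/2}y_+\|\le C\|Y_+^Ty_+\|\le C\|Y^Ty\|+C\|y_-\|.$$
Together with $\Lambda_-\preceq I$, this proves assertion 3. ∎

### 6.2 Proof of Lemma 2

Let $R^{(k)}$ and $R^{(jk)}$ be the resolvents of $G$ with the indicated rows of $Z_0$ removed. Set each resolvent, including $R$, to zero if its matrix has an eigenvalue within $\delta_1/2$ of $\psi$. By Lemma 1 for subfamilies, w.o.p. this changes nothing. The resolvents are now bounded near $\psi$, so exceptional events contribute negligibly to the moments below. By Cauchy's formula, it suffices to work at a fixed $x$.

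Put $t_k=z_k^TR^{(k)}z_k/n$ and $\varepsilon_k=t_k-\operatorname{tr}R^{(k)}/n$. The Schur complement and Sherman–Morrison formulas give
$$x\Gamma_{kk}=g_k(t_k),\qquad R-R^{(k)}=\frac{l_kg_k(t_k)}nR^{(k)}z_kz_k^TR^{(k)}.\tag{6.2}$$
We have $\varepsilon_k\prec n^{-1/2}$, and w.o.p. $t_k=\mu_1+\varepsilon_k+O(1/n)$. By Lemma 1 and $|\mu_1'|\le C$, we also have $|\mu_1(x)-1|\le\delta_0/2$ on a small enough disc. So (4.1) applies at $\mu_1$ and at every $t_k$.

The identity $\operatorname{tr}(x\Gamma-I)=n(x\mu_1-1)$ can be written as
$$n\mu_1\big(x-\Psi(\mu_1)\big)=\sum_{k\ne\nu}\big(g_k(t_k)-g_k(\mu_1)\big).\tag{6.3}$$
The right side is $O_\prec(\sqrt n)$. Since $\Psi$ is bi-Lipschitz, $\mu_1-m\prec n^{-1/2}$. Expanding once more,
$$g_k(t_k)-g_k(\mu_1)=g_k'(m)\varepsilon_k+O_\prec(|a_k|/n).\tag{6.4}$$

For $j\ne k$, define $\varepsilon_k^{(j)}$ like $\varepsilon_k$, using $R^{(jk)}$. The analogue of (6.2), with $z_k^TR^{(jk)}z_j\prec\sqrt n$, gives $\varepsilon_k-\varepsilon_k^{(j)}\prec1/n$. Both $\varepsilon_k$ and $\varepsilon_k^{(j)}$ have mean zero over $z_k$, while $\varepsilon_j^{(k)}$ does not depend on $z_k$. With $*$ denoting complex conjugation, it follows that
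$$\mathbb E\,\varepsilon_k\varepsilon_j^*=\mathbb E\,(\varepsilon_k-\varepsilon_k^{(j)})(\varepsilon_j-\varepsilon_j^{(k)})^*\prec n^{-2}.$$
For deterministic weights with $|\alpha_k|\le C|a_k|$, we conclude that
$$\mathbb E\Big|\sum_k\alpha_k\varepsilon_k\Big|^2\prec\frac1n\sum_ka_k^2+\frac1{n^2}\Big(\sum_k|a_k|\Big)^2\le C .$$

By (6.4), the right side of (6.3) is therefore $O_*(1)$, so $n(\mu_1-m)=O_*(1)$. Summing (6.4) with weights $a_k$, and then replacing $\mu_1$ by $m$, gives $x\operatorname{tr}A\Gamma-nH=O_*(1)$.

Finally, (6.2) gives $R_{ii}-R_{ii}^{(k)}\prec|a_k|/n$. The Efron–Stein inequality over the rows yields $\operatorname{Var}R_{ii}\prec1/n$. The columns of $Z$ are exchangeable, so all $R_{ii}$ have the same mean. Hence
$$\mathbb E\sum_i|R_{ii}-\mu_1|^2\le\sum_i\operatorname{Var}R_{ii}\prec1 .$$
Cauchy's formula gives the corresponding bound for $R^2=-R'$. ∎

## Appendix: Quoted Results

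In the first three statements, all entries are i.i.d. with mean zero, variance one and subgaussian norm at most $K$.

**(HW)** *Hanson–Wright inequality* [20, Theorem 6.2.1]. For a deterministic matrix $P$ and $t\ge0$,
$$\mathbb P\big(|z^TPz-\operatorname{tr}P|\ge t\|P\|_F\big)\le C\exp\big(-\min(t^2,t)/C\big).$$

**(QF)** *CLT for quadratic forms* [6]. If $P_n$ are real symmetric matrices with zero diagonal and $\|P_n\|/\|P_n\|_F\to0$, then $z^TP_nz/(\sqrt2\|P_n\|_F)\Rightarrow N(0,1)$.

**(SV)** *Extreme singular values* [17; 20, Theorem 4.4.5]. An $r\times n$ matrix has norm at most $C(\sqrt r+\sqrt n)$ w.o.p. If $r\le(1-\epsilon_0)n$, its $r$th singular value is at least $\sqrt n/C$ w.o.p.

**(St)** *Stein's equation* [5, Chapter 2]. Let $\phi:\mathbb R\to[0,1]$ be continuous with compact support, and let $\xi$ be standard normal. The function
$$F(w)=\int\phi(y)\,e^{(w^2-y^2)/2}\big(1_{y\le w}-\Phi(w)\big)\,dy$$
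is $C^1$, solves $F'(w)-wF(w)=\phi(w)-\mathbb E\phi(\xi)$, and satisfies $|F'|\le2$. The kernel has absolute value at most one, so also $|F|\le\int\phi$.
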